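\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\crp}[1]{q^{\mathrm{CRP}}_{#1}}
\newcommand{\py}{q^{\mathrm{PY}}_{\alpha,\theta}}

\title{Redundancy of Exchangeable Estimators\\ via the Multinomial Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Chinese restaurant and Pitman--Yor processes assign probabilities to the
pattern of repetitions in a sample, and so can be judged as compression
schemes. Santhanam, Sarwate and Woo proved that an explicit mixture of Chinese
restaurant processes is weakly universal for patterns of i.i.d.\ sources with
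finite entropy. We give a short proof that needs no entropy assumption. One
application of the multinomial theorem bounds the probability of a pattern by a
multiple of the product of factorials that occurs in the Ewens formula. The
factorials cancel, and the mixture has redundancy $O(\sqrt{mn})$ on every
pattern with length $n$ and $m$ distinct symbols. The same argument recovers
the known upper bounds for individual estimators.
\end{abstract}

\noindent\textbf{\textit{Keywords---}} patterns, weak universality, Ewens
sampling formula, Pitman--Yor process

\section{Introduction}

When words are drawn from a text or species from a population, new symbols may
keep arriving however large the sample becomes. A convenient summary of such a
sample is its \emph{pattern}, which records which observations are equal and
discards their names. Bayesian statistics models patterns by exchangeable random
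partitions, above all by the Chinese restaurant process (CRP), whose law is the
Ewens formula~\cite{Ewe72}, and by the Pitman--Yor (PY)
process~\cite{Pit95,PY97}. Information theory measures the quality of a model by
its redundancy, the extra code length paid for not knowing the source.

Orlitsky, Santhanam and Zhang~\cite{OSZ04} showed that length-$n$ patterns of
all i.i.d.\ sources can be coded with redundancy $O(\sqrt n)$. The optimal order
is $n^{1/3}$, up to logarithmic factors~\cite{ADJOS13}. The Bayesian estimators
do much worse against their least favorable sources: the redundancy is
$\Omega(n\log n)$ for a CRP~\cite{SM10} and $\Theta(n)$ for a PY
process~\cite{SSW14}. Santhanam, Sarwate and Woo~\cite{SSW14} showed,
however, that both do well on patterns with few distinct symbols. Their analysis
culminates in the theorem that an explicit mixture $q^*$ of CRPs has average
redundancy $o(n)$ against each i.i.d.\ source of finite entropy.

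The only earlier proof of that theorem known to us is the original one. It
counts the patterns with given prevalences, applies Stirling's approximation and
maximizes over the multiplicities, so as to bound the redundancy of the CRP with
parameter $\theta\approx m/\log n$, where $m$ is the number of distinct symbols.
The bound contains a term $m\log\log n$, so samples with large $m$ must be
treated separately. This is done with an inequality for sorted sequences, an
entropy bound on the expected number of symbols, and Markov's inequality at the
threshold $n(\log\log n)^2/\log n$.

In this paper, we replace these steps by two observations. First, if one
occurrence of each symbol is set aside, the multinomial theorem bounds the
probability of a pattern in a form that cancels exactly against the Ewens
formula. Nothing is left to maximize. Second, the component of $q^*$ with
$\theta$ of order $m$ has redundancy at most $5\sqrt{mn}$ for \emph{every} $m$.
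We can therefore take expectations directly, without cases and without entropy.
The complete proof consists of inequality~\eqref{eq:L}, Lemma~\ref{lem:key} and
Theorems~\ref{thm:crp} and~\ref{thm:main}. The remaining statements recover the
other redundancy bounds of~\cite{SSW14} and determine when mixing is needed.

The ingredients have precedents. Multiplicities reduced by one appear in
Pitman's formula for partition probabilities in terms of size-biased
frequencies~\cite{Pit95}, and it is standard in coding to treat first
occurrences separately (see, e.g., \cite{BBG16}). Hutter~\cite{Hut13} used Gamma
function estimates to bound the redundancy of a CRP-type estimator on individual
sequences, with the parameter $m/\log(n/m)$. The gain from a larger $\theta$ can
also be read off from~\cite[Eq.~(8)]{SSW14}. Finally, the sublinear growth of
the expected number of distinct symbols is classical~\cite{Bah60,Kar67}; we
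include its one-line proof.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:strong} gives bounds
for individual patterns, and Section~\ref{sec:weak} deduces weak universality.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. For $t\ge0$, the inequalities $\log(1+x)\le\sqrt x$ and
$\sum_{l=1}^n l^{-1/2}\le2\sqrt n$ give:
\begin{equation}\label{eq:L}
L_n(t):=\sum_{l=1}^n\log\Bigl(1+\frac tl\Bigr)\le 2\sqrt{tn}.
\end{equation}

\subsection{Patterns and Their Estimators}

Let $\cI$ be the class of distributions $p=(p_a)$ on finite or countably
infinite alphabets. The pattern of a sequence replaces the $k$th distinct symbol
to appear by $k$; thus \textsf{BANANA} has pattern $123232$. Throughout, $\psi$
is a pattern of length $n\ge1$ with $m$ distinct symbols, in which $k$ occurs
$\mu_k$ times. An i.i.d.\ sample from $p$ has this pattern with probability:
\begin{equation}\label{eq:p}
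p(\psi)=\sum_{a_1,\dots,a_m\text{ distinct}}\ \prod_{k=1}^m p_{a_k}^{\mu_k}.
\end{equation}
We write $M_n$ for the number of distinct symbols in a sample of size $n$.

The CRP estimator with parameter $\theta>0$ is:
\begin{equation}\label{eq:crp}
\crp\theta(\psi)=\frac{\theta^m}{\theta(\theta+1)\cdots(\theta+n-1)}
\prod_{k=1}^m(\mu_k-1)!.
\end{equation}
The PY estimator with parameters $0<\alpha<1$ and $\theta>-\alpha$ is:
\begin{equation}\label{eq:py}
\py(\psi)=\frac{\prod_{l=1}^{m-1}(\theta+l\alpha)}{\prod_{l=1}^{n-1}(\theta+l)}
\prod_{k=1}^m\prod_{l=1}^{\mu_k-1}(l-\alpha).
\end{equation}

\subsection{Strong and Weak Universality}

The redundancy of an estimator $q$ on a pattern, and its average redundancy
against a source $p$ at length $n$, are:
\[
R(q,\psi)=\sup_{p\in\cI}\log\frac{p(\psi)}{q(\psi)},
\qquad
D_n(p\,\|\,q)=\E_p\log\frac{p(\psi)}{q(\psi)}.
\]
Clearly $D_n(p\,\|\,q)\le\E_pR(q,\psi)$. Strong universality asks that
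$\hat R(q)=\max_\psi R(q,\psi)$ or $\bar R(q)=\sup_{p\in\cI}D_n(p\,\|\,q)$ be
$o(n)$. Weak universality for a class of sources asks only that
$D_n(p\,\|\,q)=o(n)$ for each fixed $p$ in the class.

\section{Strong Redundancy}\label{sec:strong}

All our upper bounds come from the following inequality.

\begin{lemma}\label{lem:key}
For every $p\in\cI$ and every pattern $\psi$,
\[
p(\psi)\le\frac{\prod_{k=1}^m(\mu_k-1)!}{(n-m)!}.
\]
\end{lemma}

\begin{proof}
The numbers $\mu_k-1$ sum to $n-m$. For distinct $a_1,\dots,a_m$, keeping one
term of the multinomial expansion gives:
\[
\frac{(n-m)!}{\prod_k(\mu_k-1)!}\prod_k p_{a_k}^{\mu_k-1}
\le(p_{a_1}+\dots+p_{a_m})^{n-m}\le1.
\]
Multiply by $p_{a_1}\cdots p_{a_m}$ and sum as in~\eqref{eq:p}. The right side
sums to at most $(\sum_ap_a)^m=1$.
\end{proof}

\subsection{Chinese Restaurant Process Predictors}

\begin{theorem}[Redundancy of a CRP on a pattern]\label{thm:crp}
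For every $\theta>0$ and every pattern $\psi$,
\begin{equation}\label{eq:crpbound}
R(\crp\theta,\psi)\le m\log\Bigl(1+\frac m\theta\Bigr)+L_n(\theta+m).
\end{equation}
In particular, $R(\crp\theta,\psi)\le5\sqrt{mn}$ whenever $m\le\theta\le2m$.
\end{theorem}

\begin{proof}
Divide the bound of Lemma~\ref{lem:key} by~\eqref{eq:crp}. The factors
$(\mu_k-1)!$ cancel, leaving:
\[
\frac{p(\psi)}{\crp\theta(\psi)}
\le\frac{\theta(\theta+1)\cdots(\theta+n-1)}{\theta^m\,(n-m)!}
=\prod_{l=0}^{m-1}\Bigl(1+\frac l\theta\Bigr)
 \prod_{l=1}^{n-m}\Bigl(1+\frac{\theta+m-1}{l}\Bigr).
\]
This gives~\eqref{eq:crpbound}. If $m\le\theta\le2m$, then by~\eqref{eq:L} the
right side of~\eqref{eq:crpbound} is at most
$m\log2+2\sqrt{3mn}\le5\sqrt{mn}$.
\end{proof}

A reader interested only in the mixture can now go to Theorem~\ref{thm:main}.
The next corollary recovers~\cite[Theorem~1]{SSW14} with its constant. The
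parameter there is $m/\log n$ up to rounding, and the range below contains both
this number and its ceiling.

\begin{corollary}[Patterns with few symbols]
Fix $C>0$ and let $n$ be sufficiently large. If
$m\le Cn(\log\log n)^2/\log n$ and $m/(2\log n)\le\theta\le m$, then:
\[
R(\crp\theta,\psi)\le3C\,\frac{n(\log\log n)^3}{\log n}.
\]
\end{corollary}

\begin{proof}
For $t>0$, comparison with an integral gives:
\[
L_n(t)\le\int_0^n\log\Bigl(1+\frac tx\Bigr)dx
=n\log\Bigl(1+\frac tn\Bigr)+t\log\Bigl(1+\frac nt\Bigr)
\le t+t\log\Bigl(1+\frac nt\Bigr).
\]
Put $m_0=Cn(\log\log n)^2/\log n$. By~\eqref{eq:crpbound}, the redundancy is at
most:
\[
m_0\log(1+2\log n)+L_n(2m_0)
\le m_0\bigl(3\log\log n-4\log\log\log n+O(1)\bigr),
\]
where the implied constant depends only on $C$. For large $n$, this is at most
$3m_0\log\log n$.
\end{proof}

\subsection{Pitman--Yor Predictors}

The same division recovers the bounds of~\cite[Theorems~2 and~3]{SSW14}.

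\begin{theorem}[Redundancy of a PY process]\label{thm:py}
Let $0<\alpha<1$ and $\theta>-\alpha$, and put $\beta=\alpha/(1-\alpha)$ and
$B=\max\{1/\alpha,(\theta+1)/(\theta+\alpha)\}$. For every pattern $\psi$,
\begin{equation}\label{eq:pybound}
R(\py,\psi)\le m\log B+2\sqrt{(\theta+m)n}+2\sqrt{\beta mn}.
\end{equation}
Consequently, for fixed $\alpha$:
\begin{enumerate}
\item[(i)] if $m=o(n)$ and $\theta=m/\log n$, then $R(\py,\psi)=o(n)$;
\item[(ii)] if $\theta$ is fixed, then $\hat R(\py)=\Theta(n)$ and
$\bar R(\py)=\Theta(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:key} and~\eqref{eq:py} give:
\[
\frac{p(\psi)}{\py(\psi)}\le
\prod_{l=1}^{m-1}\frac{\theta+l}{\theta+l\alpha}\cdot
\prod_{l=1}^{n-m}\Bigl(1+\frac{\theta+m-1}{l}\Bigr)\cdot
\prod_{k=1}^m\prod_{l=1}^{\mu_k-1}\frac{l}{l-\alpha}.
\]
Each factor of the first product is at most $B$, because
$\theta+1\le B(\theta+\alpha)$ and $l-1\le B(l-1)\alpha$. The logarithm of the
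second product is at most $L_n(\theta+m)$. Since $l/(l-\alpha)\le1+\beta/l$, the
logarithm of the third is at most $\sum_kL_{\mu_k}(\beta)$. Now~\eqref{eq:L} and
the Cauchy--Schwarz inequality $\sum_k\sqrt{\mu_k}\le\sqrt{mn}$
give~\eqref{eq:pybound}. This proves the upper bounds in (ii), and also (i),
since $B=1/\alpha$ when $\theta\ge0$.

For the lower bounds, fix $n$, take $p$ uniform on $N$ symbols and let
$N\to\infty$. The law of the pattern converges to the point mass at
$12\cdots n$. As $\py$ is positive on each of the finitely many patterns of
length $n$, the divergence converges as well, and:
\[
\hat R(\py)\ge\bar R(\py)\ge\log\frac1{\py(12\cdots n)}
=\sum_{l=1}^{n-1}\log\frac{\theta+l}{\theta+l\alpha}.
\]
The summands tend to $\log(1/\alpha)>0$, so the sum is $\Omega(n)$.
\end{proof}

\section{Weak Universality}\label{sec:weak}

The mixture introduced in~\cite[Section~4]{SSW14} is:
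\[
q^*(\psi)=\sum_{i,j\ge1}\frac{\crp{i/\log j}(\psi)}{i(i+1)j(j+1)}.
\]
The terms with $j=1$ need a convention, such as the limit $\theta\to\infty$. The
choice is immaterial, since we use only $j=2$. We now prove the main theorem.

\begin{theorem}[Weak universality of the CRP mixture]\label{thm:main}
For every $p\in\cI$, of finite or infinite entropy,
\[
D_n(p\,\|\,q^*)\le5\sqrt{n\,\E M_n}+\log(12n^2)=o(n).
\]
\end{theorem}

\begin{proof}
Given $\psi$, keep only the term $(i,j)=(m,2)$ of $q^*$. Its weight is at least
$1/(12n^2)$, and its parameter $m/\log2$ lies in $[m,2m]$. By
Theorem~\ref{thm:crp},
\[
R(q^*,\psi)\le5\sqrt{mn}+\log(12n^2).
\]
Taking expectations and using $\E\sqrt{M_n}\le\sqrt{\E M_n}$ gives the stated
inequality. The symbol $a$ appears in the sample with probability at most
$\min\{1,np_a\}$, so:
\begin{equation}\label{eq:M}
\frac{\E M_n}{n}\le\sum_a\min\Bigl\{\frac1n,\,p_a\Bigr\}\longrightarrow0
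\end{equation}
by dominated convergence.
\end{proof}

The entropy $H$ of $p$ is useful only for obtaining a rate. At most $\sqrt n$
symbols have $p_a\ge n^{-1/2}$, and all others have $2\log(1/p_a)>\log n$. For
$n\ge2$, the inequality in~\eqref{eq:M} therefore yields:
\begin{equation}\label{eq:H}
\E M_n\le\sqrt n+\frac{2n}{\log n}\sum_{a:\,p_a<n^{-1/2}}p_a\log\frac1{p_a}.
\end{equation}
The sum is at most $H$. Hence $D_n(p\,\|\,q^*)=O(n/\sqrt{\log n})$, uniformly
over any class of bounded entropy; the argument in~\cite{SSW14} gives
$O(n/\log\log n)$.

\begin{remark}
For fixed $0<\alpha<1$ and $\theta>-\alpha$, the right side
of~\eqref{eq:pybound} is $O(\sqrt{mn})$. By~\eqref{eq:M}, a single PY estimator
is thus weakly universal for $\cI$, and so is any mixture that gives it positive
weight. This proves the PY analogue of Theorem~\ref{thm:main} mentioned
in~\cite{SSW14}. It also corrects the sentence in~\cite[Theorem~3]{SSW14}
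asserting that $\py$ is not weakly universal. The lower bound there, like ours,
uses a source that changes with $n$, and rules out only strong universality.
\end{remark}

We can also say exactly for which sources a single CRP suffices.

\begin{theorem}[Average redundancy of a fixed CRP]\label{thm:fixed}
For fixed $\theta>0$ and $p\in\cI$,
\[
D_n(p\,\|\,\crp\theta)=(\E M_n)\log n+o(n).
\]
In particular, $\crp\theta$ is weakly universal for the sources of finite
entropy.
\end{theorem}

\begin{proof}
Put $t=\E M_n$, so that $t\ge1$ and $t=o(n)$. Since
$1+m/\theta\le n(1+1/\theta)$, taking expectations in~\eqref{eq:crpbound} gives:
\[
D_n(p\,\|\,\crp\theta)\le t\log n+t\log(1+1/\theta)+2\sqrt{(\theta+t)n}
=t\log n+o(n).
\]
In the other direction, $D_n(p\,\|\,\crp t)\ge0$ and~\eqref{eq:crp} give:
\begin{align*}
D_n(p\,\|\,\crp\theta)\ge\E_p\log\frac{\crp t(\psi)}{\crp\theta(\psi)}
&=(t-1)\log\frac t\theta-\sum_{l=1}^{n-1}\log\frac{t+l}{\theta+l}\\
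&\ge(t-1)\log\frac t\theta-L_n(t).
\end{align*}
This is $t\log n+o(n)$, because $t\log(n/t)$ and $L_n(t)$ are both $o(n)$.
Finally, if $H<\infty$, the sum in~\eqref{eq:H} tends to zero, so that
$t\log n=o(n)$.
\end{proof}

\begin{example}
Let $p_a$ be proportional to $a^{-1}(\log a)^{-3/2}$ for $a\ge2$. For large $n$,
every symbol $a\ge n$ has $np_a\le1$, and so appears with probability
$1-(1-p_a)^n\ge np_a/2$. Summing gives $\E M_n=\Omega(n/\sqrt{\log n})$. Against
this source, every fixed CRP has average redundancy $\Omega(n\sqrt{\log n})$,
whereas $q^*$ and every fixed PY estimator have average redundancy $o(n)$.
\end{example}

\section{Conclusions and Future Work}

The multinomial theorem shows that the Ewens formula dominates every i.i.d.\
pattern probability, up to a factor depending only on $n$, $m$ and $\theta$.
With $\theta$ of order $m$, this gives weak universality of $q^*$ for all
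discrete i.i.d.\ sources. A single CRP suffices precisely when
$\E M_n=o(n/\log n)$, and a single PY process always suffices. We chose the
bounds for simplicity and have not optimized them. It would be interesting to
find the exact order of the redundancy of $q^*$ over classes of bounded entropy.

\end{document}
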